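# OVERLAP YOUR SEEDS: BOUNDING SELECTION GAIN WHEN TASKS SHARE RANDOMNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated rollouts can certify that choosing a compute setting for each task would gain little. The finite-sample ceiling of REPEAT-TO-SELECT treats tasks as independent, yet evaluations often run every task on the same few seeds. We study 95% ceilings that stay valid when seeds are i.i.d. but outcomes sharing a seed are arbitrarily dependent. Consider $K\ge2$ settings, $n\ge K$ tasks, $m$ seeds and $2\le r\le m$ repeats, scheduled before outcomes are seen. When the settings are in fact equivalent and the outcomes independent, the smallest attainable ceiling has order

$$\min\Big\{1,\ \min_{2\le q\le r,\ q\text{ even}}\Big[\frac{qK^{1/q}}{m}+\sqrt{\frac qr}\Big(\frac Kn\Big)^{1/(2q)}\Big]\Big\},$$

up to a factor $O(\min\{r,\log K\})$. The bounds therefore match up to constants when $r$ or $K$ is bounded.

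The first term is a floor that additional tasks cannot remove. As $n/K\to\infty$, order $(nKr^2)^{1/4}$ seeds are necessary and sufficient to recover the rate available with unlimited seeds. Schedules built from disjoint seed groups need at least order $\sqrt{nK}$. For two or three repeats, we also determine the floor, up to absolute constants, for every schedule in which tasks draw their seed sets independently from a common law.

## 1 INTRODUCTION

A robot is evaluated on a hundred tasks with three seeds. If a seed fixes the policy's sampling noise, the trained checkpoint or the day's camera calibration, it can affect all hundred tasks together. The table then holds hundreds of outcomes but only three independent draws. Fresh randomness for each task removes the problem when it is free. It is not free when a seed stands for a training run or a hardware session.

REPEAT-TO-SELECT (Anonymous, 2026) uses such tables to bound what a task-based selector could gain over the best fixed setting. It multiplies differences from two repeats to estimate squared effects, then converts them into a ceiling. Its confidence statements assume independent tasks, and it notes that shared randomness would add covariance terms. We ask how much of the method survives without that assumption.

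Inspecting the table for dependence is not enough. Suppose each seed falls uniformly into one of a hundred hidden classes. Suppose also that every task and setting has one fixed outcome per class, originally drawn by a fair coin. Three seeds land in different classes 97% of the time. In that case the record is exactly a table of independent fair coins, however many tasks it contains. Yet the true success probabilities vary with a standard deviation of five points, which a selector could exploit.

Our main contributions are:

1. **A ceiling that is valid under shared seeds.** We extend repeat products to every even order and control their variance from the same rollouts. No assumption is made about dependence within a seed.
2. **A lower bound for every prespecified schedule.** We construct evaluations that hide selection opportunity behind nearly independent outcomes. With at least as many tasks as settings, the bound matches the ceiling within $O(\min\{r,\log K\})$.
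3. **A rule for assigning seeds to tasks.** We find the order of the required seed budget as $n/K\to\infty$. For two or three repeats and i.i.d. seed sets, a graph of seed pairs determines what the schedule can certify with unlimited tasks.

Section 3 states the results and Section 4 considers a three-seed robot evaluation. Appendices A–C contain the remaining proofs.

## 2 RELATED WORK

**Selection opportunity.** Anonymous (2026) proves a sharp inequality between selection gain and dispersion. That paper also gives a two-setting lower bound corresponding to a gain of order $(nr^2)^{-1/4}$. This is the case $K=2$, $m\to\infty$ of our rate. Chen (2026), Fowler et al. (2026) and Fievet (2026) separate stable routing gains from noisy maxima. We know of no earlier rate for selection gain when seeds couple different tasks.

**Crossed evaluation designs.** Bootstrap methods for crossed factors give approximate inference for averages (Owen, 2007; Menzel, 2021), including averages over training seeds and test examples (Sellam et al., 2022). Hardy et al. (2026) show that adding tasks does not remove other sources of leaderboard uncertainty. Our target is a nonlinear function of task-level means, and coverage must hold in finite samples.

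**Norms of high-dimensional means.** Blanchard & Fermanian (2021) give finite-sample, data-driven bounds for the squared norm of the mean of bounded vectors with unknown covariance. The case $q=2$, $m=r$ of our ceiling belongs to that setting, and we claim no novelty for it. He et al. (2021) use higher-order products for asymptotic tests. Averaging over only some seed sets gives an incomplete U-statistic (Blom, 1976). Our contribution is coverage at every even order with incomplete schedules, together with the lower bounds.

**Impossibility arguments.** Hiding an effect in a rare event goes back to Bahadur & Savage (1956). Hiding it in a finite population sampled without collisions is used by Barber (2020) and Lee & Barber (2021). We combine these ideas with the linear construction of limited independence (Alon et al., 1986) and the duality argument that O'Donnell & Zhao (2018) use to repair low-order correlations. Lemma 5 is an elementary graph version of the duality between covers and spread measures (Talagrand, 2010).

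## 3 A SEED-AWARE METHOD FOR BOUNDING SELECTION GAIN

Throughout, $n\ge K\ge2$ and $m\ge r\ge2$. The order $q$ is even, with $2\le q\le r$. The letters $c,C$ denote positive absolute constants.

### 3.1 SEPARATE SEEDS FROM REPEATS

A *cell* is a task–setting pair $x=(t,a)$. A *world* is any probability law on tables $Y\in\{0,1\}^{n\times K}$. The $m$ seeds produce independent tables $Y_1,\dots,Y_m$ from this law. With $p_{t,a}=\mathbb EY_{t,a}$, the selection gain is

$$\Gamma=\frac1n\sum_t\max_a p_{t,a}-\max_a\frac1n\sum_t p_{t,a}.$$

A *schedule* assigns each cell a set $S_x\subseteq[m]$ of at most $r$ seeds. It reveals $Y_{x,j}$ for $j\in S_x$. The schedule may be random but is independent of the tables.

A statistic $U$ is a *valid ceiling* if $\mathbb P(U\ge\Gamma)\ge0.95$ in every world. The probability includes any randomness in the schedule.

**Evaluation objective.** A world is *independent* if all entries of its table are independent. It is *null* if, in addition, $p_{t,a}$ does not depend on $a$. The *fair-coin world* is the null world with every probability equal to $1/2$.

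The *resolution* of a ceiling is the smallest $\gamma$ such that $\mathbb P(U\le\gamma)\ge0.9$ in every null world. Let $\mathcal R$ be the infimum of the resolution over schedules and valid ceilings. Thus $\mathcal R$ measures what can be ruled out when seed sharing is harmless but the evaluator cannot assume so. Define

$$A_q(m)=\frac{qK^{1/q}}m,\qquad B_q=\sqrt{\frac qr}\Big(\frac Kn\Big)^{1/(2q)},\qquad \rho(m)=\min\Big\{1,\ \min_q\,[A_q(m)+B_q]\Big\}.$$

### 3.2 BUILD A CEILING FROM PRODUCTS OVER SEEDS

In the *overlapping schedule*, each task independently draws a uniform $r$-subset $S_t$ of the seeds and uses it for all settings. Put

$$f_{t,a,j}=Y_{t,a,j}-\frac1K\sum_bY_{t,b,j}\in[-1,1],\qquad \delta_{t,a}=\mathbb Ef_{t,a,j}.$$

We write $\|\cdot\|_q$ for the $L_q$ norm of an array under the uniform average, and $|\cdot|$ for Euclidean length. The best fixed setting does at least as well as the average setting, so

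$$\Gamma\le\frac1n\sum_t\max_a\delta_{t,a}\le K^{1/q}\|\delta\|_q.\tag{1}$$

For each set $I$ of $q$ seeds, define

$$W_t(I)=\frac1K\sum_a\prod_{j\in I}f_{t,a,j},\qquad X_t(I)=\frac{W_t(I)\,\mathbf 1\{I\subseteq S_t\}}{n\binom rq},\qquad X=\sum_tX_t.$$

The vectors $X_t$ are observed, and $\widehat H=\sum_IX(I)$ is unbiased for $\|\delta\|_q^q$. At $q=2$ it is proportional to the uncentered statistic of REPEAT-TO-SELECT. We add terms that detect dependence across tasks and across settings:

$$T_q=\widehat H^2+|X|^2+\sum_t|X_t|^2+\frac1{n^2\binom rq}.$$

**Proposition 1 (A ceiling under shared seeds).** *For each fixed $q$, under the overlapping schedule,*

$$U_q=350\,qK^{1/q}\Big(T_q^{1/(2q)}+\frac qm\Big)$$

*is a valid ceiling. In every independent world, with probability at least $0.9$,*

$$U_q\le1400\,q\,\big(K^{1/q}\|\delta\|_q+A_q(m)+B_q\big).$$

The variance of $\widehat H$ depends on unknown correlations, which must themselves be estimated. Their estimates are averages of nonnegative products. The lower tails of such averages can be bounded without estimating anything further. Appendix A gives the proof.

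### 3.3 HOW SMALL CAN A VALID CEILING BE?

Two distinct seeds *meet* if some cell uses both.

**Proposition 2 (A lower bound for every schedule).** *Let $\ell\ge r$, and suppose that at most $\ell^2$ pairs of seeds meet in each realization of the schedule. Then every valid ceiling satisfies $\mathbb P(U\ge c\rho(\ell))\ge3/4$ in the fair-coin world.*

The construction in Appendix B gives an advantage to a fraction of order $1/K$ of the cells. It alters the other cells to cancel all visible correlations through order $q+1$. Keeping that alteration hidden limits the advantage to order $A_q$. Keeping the remaining correlations below sampling noise limits it to order $B_{q+2}$.

**Corollary 1 (Optimal resolution).**

$$\boxed{\,c\,\rho(m)\le\mathcal R\le C\min\{r,\log K\}\,\rho(m).\,}$$

*Proof.* For the lower bound take $\ell=m$. For the upper bound, $B_q$ increases with $q$, and $A_q$ increases once $q\ge\log K$. Their sum is therefore minimized at some $q\le\min\{r,2+\log K\}$. Use that $U_q$, or the constant ceiling $1$ if $\rho(m)=1$. Null worlds have $\delta=0$. □

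With two or three repeats, this gives

$$\mathcal R\asymp\min\Big\{1,\ \frac{\sqrt K}m+\Big(\frac Kn\Big)^{1/4}\Big\}.$$

A fourth repeat adds the alternative $K^{1/4}/m+(K/n)^{1/8}$. For fixed $r$ and unlimited tasks, the floor has order $\min\{1,K^{1/(2\lfloor r/2\rfloor)}/m\}$. Second-order products are thus rate-optimal when seeds are plentiful. Higher orders can gain a power of $K$ when seeds are scarce.

### 3.4 HOW MANY SEEDS ARE ENOUGH?

**Corollary 2 (A seed-budget rule).** *Let $m_*=(nKr^2)^{1/4}$.*

1. *No schedule has resolution below $cB_2$. The overlapping schedule has resolution at most $C(1+m_*/m)B_2$.*
2. *Along any sequence with $n/K\to\infty$, resolution $O(B_2)$ requires $m=\Omega(m_*)$.*
3. *Along such a sequence, it requires $m=\Omega(\sqrt{nK})$ if the seeds form disjoint groups of size $r$ and each cell uses one group.*

*Proof.* We have $A_2(\ell)/B_2=\sqrt2\,m_*/\ell$, so $U_2$ gives the upper bound. The number $1$ and every $B_q$ with $q\ge4$ are at least $(n/K)^{1/8}B_2$. Hence

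$$\rho(\ell)\ge B_2\min\{1+m_*/\ell,\ (n/K)^{1/8}\}.$$

Apply Proposition 2 with $\ell=m$ in general, and with $\ell=\sqrt{mr}$ for disjoint groups. □

### 3.5 AUDIT A GIVEN SCHEDULE

Now let each task independently draw an $r$-subset of seeds from a fixed law $\pi$ and use it for all settings. Let $G$ be the graph on $[m]$ whose edges are the pairs that meet with positive probability. Define its *effective seed count*

$$\kappa_K(G)=\min_{A\subseteq[m]}\Big\{|A|+\sqrt{e(G-A)/K}\Big\},$$

where $e(G-A)$ counts the edges left after deleting $A$.

**Proposition 3 (The floor of a schedule).** *For all sufficiently large $n$, depending on $\pi$ and $K$, the best resolution $\mathcal R_\pi$ of a valid ceiling under this schedule satisfies*

$$\frac c{1+\kappa_1(G)}\le\mathcal R_\pi\le\frac C{1+\kappa_K(G)}.$$

*If $r\le3$, the lower bound holds with $\kappa_K$ in place of $\kappa_1$.*

Since $\kappa_1\le\sqrt K\kappa_K$, the bounds also match for every $r$ when $K$ is bounded. Appendix C gives the proof.

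Table 1: Floors with two repeats and unlimited tasks, up to constants and capped at one.

| Seeds assigned to each task | Floor |
|---|---|
| The same two seeds | $1$ |
| One common seed and one other seed, for any $m$ | $1$ |
| One of $m/2$ disjoint pairs | $\sqrt{K/m}$ |
| A uniform pair from $m$ seeds | $\sqrt K/m$ |

## 4 THREE SHARED SEEDS IN A ROBOT EVALUATION

Anonymous (2026) compares three solver depths on 120 tasks, using the same three seed labels throughout. Its registered screen asks for a ceiling below ten points. At this size, the classical contamination argument gives better constants than Proposition 2.

**Proposition 4 (Few seeds).** *If $K$ divides $n$ and $0<\eta<1$, every valid ceiling satisfies, in every null world,*

$$\mathbb P\big(U<\eta(1-1/K)\big)\le0.05\,(1-\eta)^{-m}.$$

*Proof.* With probability $\eta$, replace a seed's table by the one in which task $t$ succeeds only under setting $t\bmod K$. The resulting world has $\Gamma=\eta(1-1/K)$. With probability $(1-\eta)^m$ no table is replaced. Validity in the new world gives the claim. □

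Take $K=m=3$. Even when the settings are identical, a valid ceiling passes the ten-point screen with probability at most 8.2%. It is at least 35 points more than half the time.

This does not contradict the reported ceilings of 4.17 points (nominal) and 26.72 points (conservative). Both assume independent tasks. Whether a seed label couples tasks depends on the runner, and we have no evidence that it does there. The calculation shows that independence must be justified by the protocol, because three seeds cannot supply that justification.

## 5 CONCLUSION

Without an independence assumption, sharing seeds across tasks places a floor under selection ceilings. The floor depends on which seeds meet, and higher-order repeat products reduce its dependence on the number of settings.

The factor $\min\{r,\log K\}$ in Corollary 1 remains open, as do schedules that adapt to outcomes. Our constants establish rates and are too large for small experiments. Like the finite-sample bound of REPEAT-TO-SELECT, our ceiling is uncentered and can be loose when one setting is uniformly better.

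## REPRODUCIBILITY STATEMENT

No new rollouts are used. Beyond textbook probability and duality, the proofs use one published inequality, stated before Lemma 4.

## A COMPLETE PROOF OF THE CEILING

### A.1 ONE-SIDED BOUNDS

Let $I,I'$ be independent uniform $q$-subsets of a set of size $s$. A union bound over the $j$-subsets of $I$ gives

$$\mathbb P(|I\cap I'|=j)\le\binom qj(q/s)^j.\tag{2}$$

For $z>0$, Chebyshev's inequality applied to the event $Z\le z^q/4$ gives

$$\mathbb EZ=z^q,\quad \mathbb EZ^2\le e^{1/200}z^{2q}\quad\Longrightarrow\quad\mathbb P\big(z\le2|Z|^{1/q}\big)\ge0.99.\tag{3}$$

**Lemma 1 (Nonnegative products).** *Let $g_1,\dots,g_m$ be i.i.d. finite arrays with entries in $[-1,1]$, and put $z=\|\mathbb Eg_1\|_q$. Suppose that*

$$h(I)=\operatorname{avg}_y\prod_{j\in I}g_j(y)$$

*is always nonnegative for $|I|=q$. Let $\bar h$ be its average over all such $I$. With probability at least $0.99$,*

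$$z\le2\bar h^{1/q}+200q^2/m.$$

*Proof.* We may assume $z>200q^2/m$. Since $q$ is even, $\mathbb E\bar h=z^q$. Let $J=I\cap I'$ have size $j$. Given the arrays indexed by $J$, the variables $h(I)$ and $h(I')$ are independent with common mean

$$h_J=\operatorname{avg}_y\Big[(\mathbb Eg_1(y))^{q-j}\prod_{i\in J}g_i(y)\Big].$$

This quantity is nonnegative, is at most $z^{q-j}$, and has expectation $z^q$. Thus $\mathbb Eh(I)h(I')=\mathbb Eh_J^2\le z^{2q-j}$. By (2),

$$\mathbb E\bar h^2\le z^{2q}\Big(1+\frac q{mz}\Big)^q\le e^{1/200}z^{2q}.$$

Apply (3). □

### A.2 VALIDITY IN EVERY WORLD

Write $T=T_q$, $w=\|\delta\|_q$, $b=\binom rq$, $d=1/(n^2b)$ and $D=\sum_t|X_t|^2$. Put $W=n^{-1}\sum_tW_t$ and $\Sigma(x,x')=\mathbb Ef_{x,1}f_{x',1}$. Define

$$v=\|\Sigma\|_q,\qquad v_0^q=\operatorname{avg}_{t,a,a'}\Sigma\big((t,a),(t,a')\big)^q,\qquad u=\frac vm+\frac{n^{-1/q}v_0}r.$$

Thus $n^{-1/q}v_0$ is the norm of $\Sigma$ after entries from different tasks are set to zero.

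**Step 1: bound the effect using $u$.** If $|I\cap I'|=j$, then

$$\mathbb E\Big[\prod_{i\in I}f_{x,i}\prod_{i\in I'}f_{x',i}\Big]=\Sigma(x,x')^j(\delta_x\delta_{x'})^{q-j}.$$

In the expansion of $\mathbb E\widehat H^2$, the two sets are independent uniform subsets of a pool of size $s_{xx'}$. This size is $r$ for cells of the same task and $m$ otherwise. By (2) and Minkowski's inequality,

$$\mathbb E\widehat H^2\le\operatorname{avg}_{x,x'}\Big(|\delta_x\delta_{x'}|+\frac{q|\Sigma(x,x')|}{s_{xx'}}\Big)^q\le(w^2+qu)^q.\tag{4}$$

If $w^2>200q^2u$, then (3) applies. In either case, with probability at least $0.99$,

$$w\le2|\widehat H|^{1/q}+q\sqrt{200u}.\tag{5}$$

**Step 2: bound $u$ using the complete tables.** Let $\bar X$ and $\bar D$ be the conditional means of $X$ and $D$ given all $m$ tables. Since $\mathbb P(I\subseteq S_t)=b/\binom mq$,

$$\binom mq|\bar X|^2=\operatorname{avg}_IW(I)^2,\qquad nb\bar D=\operatorname{avg}_{I,t}W_t(I)^2.$$

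Apply Lemma 1 to $g_j(x,x')=f_{x,j}f_{x',j}$. Indexing by all pairs of cells gives $h(I)=W(I)^2$. Indexing only by pairs within a task gives $h(I)=\operatorname{avg}_tW_t(I)^2$. Both are nonnegative. With probability at least $0.98$, therefore,

$$v\le2m|\bar X|^{2/q}+\frac{200q^2}m,\qquad v_0\le2r\,n^{1/q}\bar D^{1/q}+\frac{200q^2}m.\tag{6}$$

**Step 3: pass to the observed entries.** Given the tables, the vectors $X_t$ are independent and $|X_t|^2\le d$. The conditional variance of $D$ is at most $d\bar D$. The conditional mean of $|X-\bar X|^2$ is at most $\bar D$. By Chebyshev's and Markov's inequalities, with probability at least $0.98$,

$$\bar D\le2D+400d,\qquad |X-\bar X|^2\le100\bar D.\tag{7}$$

These imply $\bar D\le400T$ and $|\bar X|^2\le80002\,T$.

**Step 4: combine.** Events (5)–(7) hold together with probability at least $0.95$. Since $b\le(er/q)^q$ and $q\le r$,

$$T^{1/q}\ge d^{1/q}\ge e^{-1}\big(qn^{-1/q}/r\big)^2.$$

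Substituting into (6) and using $q\ge2$ gives

$$u\le606\,T^{1/q}+330\,\frac qm\,T^{1/(2q)}+200\,\frac{q^2}{m^2}\le606\Big(T^{1/(2q)}+\frac qm\Big)^2.$$

Now (5) yields $w\le350q\,(T^{1/(2q)}+q/m)$. By (1), $\Gamma\le U_q$.

### A.3 SIZE IN INDEPENDENT WORLDS

In an independent world, the covariance matrix of $(f_{x,1})_x$ has one block per task. Each block is a diagonal matrix of Bernoulli variances multiplied on both sides by an orthogonal projection. Its squared Frobenius norm is at most $K$, and its entries lie in $[-1,1]$. Since $\Sigma$ is this covariance plus $\delta\otimes\delta$,

$$n^{-1/q}v_0\le v\le w^2+(nK)^{-1/q}.\tag{8}$$

Put $y=w^2+(q/r)(nK)^{-1/q}$, so that $qv/r\le y$. Equation (4) gives $\mathbb E\widehat H^2\le(3y)^q$. Using $b\ge(r/q)^q$ and $n\ge K$,

$$\mathbb ED=\frac{v_0^q}{nb}\le y^q,\qquad \mathbb E|X|^2\le\frac{v^q}{\binom mq}+\mathbb ED\le2y^q,\qquad d\le y^q.$$

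Hence $\mathbb ET\le(4y)^q$. By Markov's inequality, $T^{1/(2q)}\le4\sqrt y$ with probability at least $0.9$. Finally, $K^{1/q}\sqrt y\le K^{1/q}w+B_q$. This proves Proposition 1. □

## B COMPLETE PROOF OF THE LOWER BOUND

### B.1 RANDOM WORLDS

We use signs $F_{x,j}=2Y_{x,j}-1$. In a *cellwise construction*, the cells receive i.i.d. hidden parameters and the seeds independently receive i.i.d. hidden labels. Given these, all signs are independent. The law of $F_{x,j}$ is a fixed function of the parameter of $x$ and the label of $j$.

Fixing the parameters defines a world. Let $\theta_x$ be the mean sign of cell $x$ in that world. Fixing the labels and averaging over the parameters instead makes the cells independent. By Parseval's identity, the chi-square divergence of the observed signs of cell $x$ from fair coins is then

$$\chi_x=\sum_{\emptyset\ne I\subseteq S_x}\Big(\mathbb E\Big[\prod_{j\in I}F_{x,j}\,\Big|\,\text{labels}\Big]\Big)^2.$$

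**Lemma 2 (Hidden gain).** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Suppose a cellwise construction satisfies:*

1. *$\theta_x$ has a symmetric law and $\mathbb P(\theta_x\ge\tau)\ge1/(400K)$ for some $\tau>0$;*
2. *for each realization of the schedule, $\sum_x\chi_x\le0.01$ with probability at least $15/16$ over the labels.*

*Then every valid ceiling has $\mathbb P(U\ge\tau/8000)\ge3/4$ in the fair-coin world.*

*Proof.* We have

$$\Gamma=\min_a\frac1{2n}\sum_t\big(\max_b\theta_{t,b}-\theta_{t,a}\big),$$

and every summand is nonnegative. Fix $a$. The probability that $\theta_{t,a}\le0$ while some other setting has $\theta_{t,b}\ge\tau$ is at least $\frac12(1-e^{-1/800})\ge1/2000$. These events are independent across tasks. Chernoff's bound and a union bound over $K\le n$ settings give

$$\mathbb P(\Gamma<\tau/8000)\le ne^{-n/16000},$$

which is at most $0.05$ for $n\ge n_0$. By validity, $U<\tau/8000$ has probability at most $0.1$ under the mixture of worlds.

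When $\sum_x\chi_x\le0.01$, the conditional law of the data has chi-square divergence at most $e^{0.01}-1$ from fair coins. Its total variation distance is then at most $0.051$. The same event therefore has probability at most $0.1+1/16+0.051<1/4$ in the fair-coin world. □

### B.2 HIDING COLLISIONS AND CORRELATIONS

Fix integers $s\ge1$ and $M\ge32\ell^2/s$. Let $g\in\{\pm1\}^M$ have a law invariant under permutations and under $g\mapsto-g$. Write $\beta_j=\mathbb Eg_1\cdots g_j$, with $\beta_j=0$ for $j>M$.

Give each cell a copy of $g$ and an independent uniform vector $\xi\in\mathbb F_2^{s+5}$. Give seed $j$ an independent uniform class $z_j\in[M]$ and vector $y_j\in\mathbb F_2^{s+5}$. Set

$$F_{x,j}=g_{z_j}(-1)^{\xi\cdot y_j},\qquad\text{so that}\qquad\theta_x=\bar g\,\mathbf 1\{\xi=0\},\quad\bar g=\frac1M\sum_ig_i.\tag{9}$$

The vectors $y_j$ let up to $s$ meeting pairs share a class without revealing it.

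**Lemma 3 (Hidden collisions).** *If at most $\ell^2$ pairs meet, then with probability at least $15/16$ over the labels, every cell satisfies $\chi_x\le\sum_{j=1}^r\binom rj\beta_j^2$.*

*Proof.* Let $Z$ count the meeting pairs with equal classes. Then $\mathbb EZ\le s/32$, so $\mathbb P(Z>s)\le1/32$.

Let $O(I)$ be the set of classes that occur an odd number of times in $I$. If $I$ lies in some $S_x$ and $O(I)=\emptyset$, then $I$ is a union of pairs counted by $Z$. There are at most $2^Z$ such sets. Each nonempty one has $\sum_{j\in I}y_j=0$ with probability $2^{-s-5}$. Thus, with probability at least $15/16$, none has zero sum.

On this event the $\mathbb F_2$-linear map $O$ is injective on the subspace $\{I\subseteq S_x:\sum_{j\in I}y_j=0\}$. Its values are subsets of a fixed collection of at most $r$ classes. The correlation of a set $I$ is $\beta_{|O(I)|}$ on this subspace and zero outside it. Summing the squares proves the claim. □

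We use the following inequality (O'Donnell, 2014, Theorem 9.22): every real polynomial $P$ of degree at most $q$ on the uniform cube $\{\pm1\}^M$ satisfies $\|P\|_2\le e^q\|P\|_1$.

For $0<\gamma\le1$, define the density

$$L_\gamma(g)=\tfrac12\prod_i(1+\gamma g_i)+\tfrac12\prod_i(1-\gamma g_i).$$

Its Fourier coefficients equal $\gamma^j$ at even degrees $j$ and vanish at odd degrees.

**Lemma 4 (Bounded cancellation).** *Suppose $\lambda=M\gamma^2\ge q$, and put $\Lambda=(e^3\lambda/q)^{q/2}$. There is an even, permutation-invariant function $\phi$ with $|\phi|\le\Lambda$ whose Fourier coefficients agree with those of $L_\gamma$ through degree $q+1$.*

*Proof.* For $P$ of degree at most $q$, Cauchy–Schwarz and the cited inequality give

$$|\mathbb E[PL_\gamma]|\le\Big(\sum_{j\le q}\frac{\lambda^j}{j!}\Big)^{1/2}\|P\|_2\le(e\lambda/q)^{q/2}e^q\|P\|_1=\Lambda\|P\|_1.$$

By the Hahn–Banach theorem, this functional is represented by some $\phi$ with $|\phi|\le\Lambda$. Average $\phi$ over permutations and the global sign change, both of which fix $L_\gamma$. The coefficients of odd degree $q+1$ then vanish for both functions. □

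### B.3 PROOF OF PROPOSITION 2

Write $\rho=\rho(\ell)$ and $A_q=A_q(\ell)$.

**Small panels.** If $n<n_0$, then $\rho\le A_2+B_2\le C/\sqrt r$. Take the independent world with

$$p_{t,a}=\tfrac12+\tau\,\mathbf 1\{a\equiv t\bmod K\},\qquad\tau=\frac1{20\sqrt{nr}}.$$

It has $\Gamma\ge\tau/3\ge c\rho$. Its data have chi-square divergence at most $(1+4\tau^2)^{nr}-1\le e^{0.01}-1$ from fair coins. Hence $U<\tau/3$ has probability at most $0.05+0.051$ in the fair-coin world.

From now on let $n\ge n_0$. Put $c_0=1/200$ and $\gamma=c_0\rho$. In each case we verify Lemma 2 with $\tau\ge c\rho$.

**Case 1: $B_2\ge\rho/2$.** We use a sparse version of the construction in Anonymous (2026, Proposition 3). Let $\theta_x$ equal each of $\pm\gamma$ with probability $1/(2K)$, and zero otherwise. Draw all outcomes independently given these means. Since $r\gamma^2\le8c_0^2\sqrt{K/n}\le1$,

$$\sum_x\chi_x\le\frac nK\big(\cosh(r\gamma^2)-1\big)\le\frac nKr^2\gamma^4\le64c_0^4.$$

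Take $\tau=\gamma$.

Otherwise, let $q\le r$ be the largest even order with $B_q<\rho/2$. The definition of $\rho$ and the monotonicity of $B_q$ give

$$A_{q'}\ge\rho/2\ \text{ for all even }2\le q'\le q,\qquad B_{q+2}\ge\rho/2\ \text{ if }q+2\le r.\tag{10}$$

**Case 2: $K\ge40^q$.** Use (9) with $s=q$ and $M=\lceil32\ell^2/q+8q/\gamma^2\rceil$. By (10), $\gamma\le2c_0A_q$. Since $K^{2/q}\ge1600$,

$$8q\le\lambda=M\gamma^2\le128c_0^2\,qK^{2/q}+9q\le\frac{qK^{2/q}}{4e^3}.$$

Put $\epsilon=2^{q-1}/K$. The function in Lemma 4 then satisfies $\epsilon|\phi|\le1/2$. Therefore

$$1+\epsilon(L_\gamma-\phi)$$

is a probability density and is at least $\epsilon L_\gamma$. Draw $g$ from it.

For independent signs with mean $\gamma$, Chebyshev's inequality gives $\mathbb P(\bar g\ge\gamma/2)\ge1-4/\lambda\ge3/4$. Thus

$$\mathbb P(\theta_x\ge\gamma/2)\ge2^{-q-5}\cdot\frac\epsilon2\cdot\frac34\ge\frac1{400K}.$$

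The correlations $\beta_j$ vanish for $1\le j\le q+1$. If $q+2>r$, Lemma 3 gives $\chi_x=0$ for every cell.

Otherwise put $\zeta=r\gamma^2/q$. By (10),

$$\zeta\le8c_0^2(K/n)^{1/(q+2)},\qquad r/M=\zeta q/\lambda\le1.$$

Let $\phi_j$ be the common coefficient of $\phi$ at degree $j$. Parseval's identity gives $\sum_j\binom Mj\phi_j^2\le\Lambda^2$. Also $\binom rj\le(r/M)^j\binom Mj$. Consequently

$$\sum_{j\ge q+2}\binom rj\phi_j^2\le\Big(\frac{\zeta q}\lambda\Big)^{q+2}\Big(\frac{e^3\lambda}q\Big)^q\le(e^3\zeta)^{q+2}.$$

The contribution of $L_\gamma$ satisfies

$$\sum_{j\ge q+2}\binom rj\gamma^{2j}\le\sum_{j\ge q+2}(e\zeta)^j\le2(e\zeta)^{q+2}.$$

For $j\ge1$ we have $\beta_j^2\le2\epsilon^2(\gamma^{2j}+\phi_j^2)$. On the event in Lemma 3, therefore,

$$\sum_x\chi_x\le6nK\epsilon^2(e^3\zeta)^{q+2}\le\frac nK(4e^3\zeta)^{q+2}\le(32e^3c_0^2)^{q+2}<0.01.$$

Take $\tau=\gamma/2$.

**Case 3: $K<40^q$.** Let $s=\max\{1,\lfloor\log_{22}K\rfloor\}$. Let $q'$ be the least positive even integer with $K<40^{q'}$. Then $q'\le q$ and $q'\le2+\log_{40}K\le4s$. By (10), $\rho\le\min\{1,320s/\ell\}$.

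Use (9) with uniform $g$ and $M=sM'$, where $M'=\lceil32\ell^2/s^2\rceil$. Every $\beta_j$ with $j\ge1$ vanishes, so Lemma 3 gives $\chi_x=0$.

Split $g$ into $s$ blocks of length $M'$. A block sum is symmetric, with second moment $M'$ and fourth moment at most $3M'^2$. By the Paley–Zygmund inequality, it is at least $\sqrt{M'}/2$ with probability at least $3/32$. For $\tau=1/(2\sqrt{M'})$, it follows that

$$\mathbb P(\theta_x\ge\tau)\ge2^{-s-5}(3/32)^s\ge2^{-5}\,22^{-s}\ge\frac1{400K}.$$

Finally, $\tau\ge\frac1{12}\min\{1,s/\ell\}\ge c\rho$. This proves Proposition 2. □

## C WHY THE SEED GRAPH DETERMINES THE FLOOR

### C.1 LOWER BOUND

Put $K'=K$ if $r\le3$, and $K'=1$ otherwise. Let $A$ attain $\kappa=\kappa_{K'}(G)$. Set $k=\lfloor\log_2K'\rfloor$ and $\eta=1/(20(1+\kappa))$.

Each seed is *special* with probability $\eta$ and carries a uniform vector $y_j\in\mathbb F_2^k$. Each cell receives a uniform sign $g$ and a uniform vector $\xi\in\mathbb F_2^k$. Its outcome is $g(-1)^{\xi\cdot y_j}$ on special seeds and a fresh fair sign on other seeds. Thus $\theta_x=\eta g\mathbf 1\{\xi=0\}$, and $\mathbb P(\theta_x\ge\eta)\ge1/(2K)$.

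The probability that some edge joins two special seeds with equal vectors is at most

$$|A|\eta+e(G-A)\eta^22^{-k}\le\kappa\eta+2\kappa^2\eta^2<1/16.$$

Outside this event, the special seeds of each task have distinct vectors. There is at most one such seed when $k=0$, and there are at most three when $r\le3$. In both cases the vectors $(1,y_j)$ are linearly independent over $\mathbb F_2$. The observed signs are therefore exactly independent and fair.

Lemma 2 gives $\mathcal R_\pi\ge\eta/8000$. Since $\kappa_K\le\kappa_1$, both lower bounds follow.

### C.2 UPPER BOUND

We apply one lemma twice, first to the schedule and then to the unknown world.

**Lemma 5 (Cover or spread).** *Let $\nu$ be a positive measure with full support on a finite set $\Omega$. Let $\mathcal E\subseteq\Omega^2$ be symmetric, and let $d>0$. There are a symmetric function $h:\Omega^2\to[0,1]$ supported on $\mathcal E$ and a set $A\subseteq\Omega$ such that, with $H=\iint h\,d\nu^2$,*

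$$\int h(\omega,\cdot)\,d\nu\le d\ \text{ for all }\omega,\qquad\nu(A)\le H/d,\qquad\nu^2\big(\mathcal E\cap(A^c)^2\big)\le H.$$

*Proof.* Choose $h$ to maximize $H$ subject to the first constraint. Let $A$ be the set of points where that constraint is tight. Then $d\nu(A)\le H$. By maximality, $h=1$ on $\mathcal E\cap(A^c)^2$. □

Write $\kappa=\kappa_K(G)>0$, $\epsilon=1/(K\kappa^2)$ and $L=400$.

**The schedule.** Apply Lemma 5 to $G$ with counting measure and $d=K\kappa$. By the definition of $\kappa$,

$$\kappa\le\frac H{K\kappa}+\sqrt{\frac H{2K}},$$

so $H\ge K\kappa^2/2$. Hence $\sigma=h/H$ is a probability law on ordered edges with marginals at most $2/\kappa$. Two independent draws from $\sigma$ share a seed with probability at most $8/\kappa$. They give the same unordered edge with probability at most $4\epsilon$.

**The world.** Let $\nu$ be the world's law on its support. For two tables define

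$$W(Y,Y')=\operatorname{avg}_xf_x(Y)f_x(Y')\le1.$$

Apply Lemma 5 to $\mathcal E=\{W>\epsilon\}$ with $d'=L/(K\kappa)$, obtaining $h'$, $A'$ and $H'$.

Suppose first that $H'\le L^2\epsilon$. Then $\nu(A')\le L/\kappa$. The array $\delta'=\mathbb E[f(Y)\mathbf 1\{Y\notin A'\}]$ differs from $\delta$ by at most $\nu(A')$ in every entry. For independent tables $Y,Y'$,

$$\|\delta'\|_2^2=\mathbb E\big[W(Y,Y')\mathbf 1\{Y,Y'\notin A'\}\big]\le\epsilon+H'.$$

As in (1), $\Gamma\le\nu(A')+\sqrt K\|\delta'\|_2\le3L/\kappa$.

Thus any world with $\Gamma>3L/\kappa$ has $H'>L^2\epsilon$. In such a world consider

$$Z=\sum_{i,j}\sigma(i,j)\,h'(Y_i,Y_j),$$

which has mean $H'$. Values of $h'$ on disjoint edges are independent. Their covariance is at most $d'H'$ for edges sharing one seed, and at most $H'$ for identical edges. Chebyshev's inequality gives

$$\mathbb P(Z=0)\le\frac{8d'/\kappa+4\epsilon}{H'}\le\frac{8L+4}{L^2}<0.03.$$

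So, with probability above $0.97$, some edge $\{i,j\}$ of $G$ has $W(Y_i,Y_j)>\epsilon$.

**The ceiling.** For each edge $I=\{i,j\}$, put $\pi_I=\mathbb P(I\subseteq S_t)>0$ and

$$\widehat W(I)=\frac1{n\pi_I}\sum_tW_t(I)\mathbf 1\{I\subseteq S_t\}.$$

Given the tables, this has mean $W(Y_i,Y_j)$ and variance at most $1/(n\pi_I)$. For large $n$, all its errors are below $\epsilon/4$ with probability at least $0.99$, uniformly over worlds.

Report $\min\{1,3L/\kappa\}$ if $\widehat W(I)\le\epsilon/2$ on every edge, and report $1$ otherwise. By the preceding bounds, this ceiling fails with probability at most $0.04$ in every world.

In a null world, (8) with $q=2$ gives $\mathbb EW(Y_i,Y_j)^2\le1/(nK)$. The smaller value is therefore reported with probability at least $0.9$ for large $n$. This proves Proposition 3. □
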